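# Learning Cyclic Gaussian Directed Graphs Takes Samples Exponential in the Number of Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghassami, Yang, Kiyavash and Zhang introduced quasi equivalence for linear Gaussian directed graphs with cycles, together with a penalized likelihood score that recovers it asymptotically. We ask how much data recovery needs when the parameters are drawn at random. We construct graphs on $p$ vertices for which every estimator needs $p^{\Omega(p^2)}$ samples. Their models are stable and well conditioned, their weights are inverse polynomial, and $p^{O(p)}$ samples decide all their conditional independencies. With in-degree at most $d$, the lower bound is $p^{\Omega(dp)}$. We also prove upper bounds for all graphs: $p^{O(dp)}$ samples determine the dimension of the model, which matches the lower bound, and $p^{O(d^2p)}$ samples determine the graph up to quasi equivalence.

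## 1. Introduction

When a causal system has feedback, its distribution can reveal more about its structure than conditional independence (CI) does. Ghassami et al. (2020) developed this observation for linear Gaussian directed graphs (DGs). They proposed quasi equivalence as the target of structure learning, and showed that an $\ell_0$-penalized likelihood reaches this target in the limit under a generalized faithfulness assumption.

A natural improvement would be a finite-sample guarantee. No guarantee can hold for all parameters, because weights can be tuned to nearly cancel. However, unfaithful parameters form a null set, so one may hope that a moderate sample suffices for *most* parameters. Failing that, one may expect the cost to be at most exponential in $p$, since a signal weakens by one edge weight per step and a path has fewer than $p$ steps.

We show that both expectations are false. Feedback can force the only evidence for an edge to cross the same long paths many times, and the losses multiply. Our results are the following.

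- We construct a DG with $\Theta(p^2)$ edges, none of them redundant. For *every* parameter in a natural range, deleting one particular edge and refitting changes the distribution by only $p^{-\Omega(p^2)}$ (Section 3).
- For every DG with random parameters, we bound from below the distance to all competing models of no larger dimension (Section 4).
- We deduce that the sample complexity of finding the dimension is $p^{\Theta(dp)}$ at in-degree $d$. That of learning up to quasi equivalence lies between $p^{\Omega(dp)}$ and $p^{O(d^2p)}$. The score of Ghassami et al. needs $p^{\Theta(p^2)}$ samples to get even the number of edges right (Section 5).

### 1.1. Related Work

Khorasani et al. (2026) extended the consistency theorem of Ghassami et al. to latent confounders, again for fixed $p$ and $n\to\infty$. For cyclic non-Gaussian models, Oh et al. (2026) proved sample bounds for recovering the strongly connected components and the edges between them. Their lower bound is at most linear in $p$.

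For acyclic graphs, Robins et al. (2003) ruled out uniform consistency, and Uhler et al. (2013) estimated the volume of parameters that nearly violate faithfulness. Our lower bound cannot come from small partial correlations (Remark 1). Schulman and Srivastava (2016) constructed badly conditioned instances of causal effect identification in a known graph. Sankararaman et al. (2019) showed that random parameters give well-conditioned recovery in certain acyclic linear models.

One stage of our construction is a weak instrument, a familiar phenomenon in econometrics (Staiger and Stock, 1997). Our contribution there is to compose $\Theta(p)$ stages, each using a path of length $\Theta(p)$, on only $p$ vertices. Our upper bound uses a quantitative form of a classical fact: a generic tangent hyperplane touches a variety along a linear space (Gelfand et al., 1994; see Chiantini and Ciliberto, 2002, for secant varieties). Other borrowed tools are credited where they appear.

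## 2. Quasi Equivalence and Random Parameters

Consider the model $X=B^\top X+\varepsilon$, where $\varepsilon$ is centered Gaussian with diagonal covariance $\Omega$, and $B_{ij}=0$ unless $i\to j$ is an edge of $G$. Its precision matrix is
$$\Theta=\varphi(Q):=QQ^\top,\qquad Q=(I-B)\Omega^{-1/2}.$$
Column $j$ of $Q$ is supported on $F_j=\mathrm{Pa}(j)\cup\{j\}$. We call these positions *allowed*, and write $\mathcal Q(G)$ for the space of real matrices supported on them. The set $M(G)=\varphi(\mathcal Q(G))$ is the closure of the distribution set of $G$. Matrix norms are Frobenius norms unless stated otherwise.

**Definition 1 (Dimension).** The dimension $\dim G$ is that of the semialgebraic set $M(G)$. Equivalently, it is the largest rank of the derivative $D\varphi$ on $\mathcal Q(G)$. We call $G$ *full* if $\dim G=p+|E(G)|$.

No graph with fewer edges can generate all the distributions of a full graph.

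**Definition 2 (Quasi Equivalence).** $G\cong G'$ if $\dim(M(G)\cap M(G'))=\dim G=\dim G'$.

This is the notion of Ghassami et al., expressed through dimension as in Khorasani et al. (2026). The Zariski closure of $M(G)$ is irreducible, so quasi equivalent graphs have the same Zariski closure.

**Definition 3 (Regular Parameters).** Let $0<\beta\le 1/(1000p)$. A matrix $Q\in\mathcal Q(G)$ is *regular for $G$* if every allowed entry of $Q-I$ has absolute value in $[\beta,4\beta]$. We write $\nu_G$ for the uniform distribution on these matrices.

The weight range is a rescaling of the range $\pm[0.2,0.8]$ used in the experiments of Ghassami et al. A regular matrix has $\|Q-I\|\le 0.004$. Hence $B$ is stable, and the eigenvalues of $\Theta$ lie in $[0.99,1.01]$.

The proofs are collected in the Supplementary Materials.

## 3. Constructing Indistinguishable Graphs

### 3.1. The Cascade Graph

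Fix $k\ge2$, $\ell\ge4$ and $p\ge 2k+2\ell+7$. The graph has an even side and an odd side, each with vertices $x_0,\dots,x_\ell,a,b,h$. A superscript $s$ selects the side with the parity of $s$, so that $a^s=a^{s+2}$, for example. There are also vertices $z_1,\dots,z_k$ and $g_1,\dots,g_{k-1}$, and enough spare vertices to reach $p$. The two vertices $x_0$ and all the $g_s$ are called *hubs*. Order the hubs arbitrarily.

**Definition 4 (Cascade Graph).** The DG $G_0$ has the following edges.

1. Each side has the path $a\to x_\ell\to\dots\to x_1\to x_0$ and the edges $b\to x_0$ and $h\to x_0$.
2. Each $z_s$ points to $x_0^s,\dots,x_\ell^s$, to $h^s$, and to every $z_{s'}$ with $s'>s$ of the same parity. In addition, $z_1\to b^1$.
3. For $s<k$, the vertices $a^s,z_s,b^{s+1},z_{s+1}$ point to $g_s$.
4. Each hub points to every non-hub and to every later hub.

Put $c=x_0^1$. Then $G_0$ contains both $z_1\to c$ and $c\to z_1$. Let $G_1$ be $G_0$ without $z_1\to c$, and let $G_2$ be $G_0$ without $c\to z_1$.

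The three graphs have in-degree at most $2k+3$ and $\Theta(kp)$ edges. Given the exact distribution, they can be told apart.

**Proposition 1.** *$G_0$, $G_1$ and $G_2$ are full, and no DG is quasi equivalent to two of them.*

### 3.2. Moving an Edge at Almost No Cost

Suppose that we move the weight of $z_1\to c$ to the opposite edge. Adjusting the other edges out of $z_1$ pushes the resulting discrepancy up the odd path, where it shrinks by a factor $O(\beta)$ at each step. Rescaling the edges into $g_1$ passes it to $z_2$, at the *bottom* of the even path. It climbs that path, returns through $g_2$ to the bottom of the odd path, and continues in this way. It becomes observable only after $k$ climbs.

**Theorem 1.** *For every $Q$ that is regular for $G_0$ or for $G_2$, there is an invertible $Q'\in\mathcal Q(G_1)$ with positive diagonal such that*
$$\|\varphi(Q)-\varphi(Q')\|\le\beta^{k\ell/2}.$$

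For $k=\ell=\lfloor p/5\rfloor$, the distance is $p^{-\Omega(p^2)}$. The weights need no tuning, because the conclusion holds throughout the regular range.

## 4. Separating Graphs That Are Not Quasi Equivalent

We next limit how close two models can be. Let $\mathcal G_{p,d}$ be the set of DGs on $p$ vertices with in-degree at most $d$, where $1\le d<p$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G\in\mathcal G_{p,d}$ and $0<\beta\le1$. Let the allowed entries of $Q\in\mathcal Q(G)$ be independent, lie in $[-2,2]$, and have densities at most $1/\beta$. With probability at least $0.99$, the matrix $\Theta=\varphi(Q)$ satisfies the following for all $G'\in\mathcal G_{p,d}$.*

*(a) If $\dim G'<\dim G$, then $\operatorname{dist}(\Theta,M(G'))\ge(\beta/p)^{Cdp}$.*

*(b) If $\dim G'=\dim G$ and $G'\not\cong G$, then $\operatorname{dist}(\Theta,M(G'))\ge(\beta/p)^{Cd^2p}$.*

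The theorem applies to $\nu_G$, and Theorem 1 shows that the exponent in (a) has the optimal order.

Part (a) is a volume estimate. Part (b) needs more, since two varieties of equal dimension might run extremely close to each other without meeting. We show that for these models, being close to $M(G')$ typically forces $\Theta$ to be close to $M(G)\cap M(G')$. The volume estimate then applies to the intersection.

## 5. Learning Directed Graphs from Finite Data

**Definition 5 (Sample Complexity).** An estimator receives $n$ independent samples with precision matrix $\varphi(Q)$, where $Q\sim\nu_G$. Let $n_{\rm class}(p,d)$ be the least $n$ for which some estimator returns a graph quasi equivalent to $G$ with probability at least $0.9$, for every $G\in\mathcal G_{p,d}$. The probability is over $Q$ and the samples. Define $n_{\dim}(p,d)$ in the same way for the easier task of returning $\dim G$.

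**Theorem 3.** *Let $\beta=p^{-4}$, let $p$ be sufficiently large, and let $7\le d<p$. Then*
$$n_{\dim}(p,d)=p^{\Theta(dp)},\qquad p^{\Omega(dp)}\le n_{\rm class}(p,d)\le p^{O(d^2p)}.$$
*Moreover, $\mathcal G_{p,d}$ contains two full graphs that differ in the direction of one edge, are not quasi equivalent, and cannot be distinguished with average success probability above $1/2+O(1/p)$ from $p^{\Omega(dp)}$ samples.*

The lower bound does not depend on the noise variances being nearly equal. Multiplying the variables by unknown random scales, independent of $G$ and $Q$, can only remove information.

**Remark 1.** Under $\nu_G$, all CI relations of any DG can be decided from $\beta^{-O(p)}$ samples with probability at least $0.9$. Thus, at $\beta=p^{-4}$, the CI information costs $p^{O(p)}$ samples, while the additional information in quasi equivalence can cost $p^{\Omega(p^2)}$.

### 5.1. Consequences for Score-Based Learning

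The estimator of Ghassami et al. minimizes the negative log-likelihood plus $\frac12\|B\|_0\log n$ over all DGs. Let $\hat G$ be the graph of a global minimizer.

**Corollary 1.** *Let $\beta=1/(1000p)$. There are constants $C,\kappa>0$ such that the following hold for large $p$.*

*(a) Let $k=\ell=\lfloor p/5\rfloor$ and $e^{Cp^2}\le n\le p^{\kappa p^2}$. For every $Q$ regular for $G_0$, with probability at least $0.9$, $\hat G$ has fewer edges than $G_0$, and hence $\hat G\not\cong G_0$.*

*(b) Let $G$ be any full DG and let $Q\sim\nu_G$. With probability at least $0.9$, $\hat G$ has exactly $|E(G)|$ edges if $n\ge p^{Cp^2}$, and $\hat G\cong G$ if $n\ge p^{Cp^3}$.*

## 6. Conclusion

Consistency up to quasi equivalence cannot be strengthened to a general guarantee with $p^{o(p^2)}$ samples, even for random parameters and unlimited computation. Our exponent is optimal up to a constant for finding the dimension, and for finding the class at any fixed in-degree $d\ge7$. For finding the class at growing in-degree, a factor $d$ remains between our exponents, and we have not closed this gap. The construction uses 2-cycles and inverse-polynomial weights. We leave open whether either is necessary for an exponent of order $p^2$.

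---

# Supplementary Materials

We use the following standard facts (Bochnak et al., 1998). Semialgebraic maps do not increase dimension, and injective ones preserve it. They are continuously differentiable outside a null set, and semialgebraic functions of one variable are piecewise monotone. For complex matrices, $\varphi(Q)$ still means $QQ^\top$, without conjugation.

## A. Proof of Proposition 1

Call an allowed position $(u,j)$ of $G_0$ *core* if $u$ is not a hub and $j$ is some $x_t$ or $g_s$. Let $S$ be the set of all other allowed positions. For $u\ne v$, the set $S$ contains at most one of $(u,v)$ and $(v,u)$. Call a pair $\{u,v\}$, possibly with $u=v$, *slack* if $(u,v)$ or $(v,u)$ lies in $S$.

Entries of $\Theta$ at slack pairs can always be repaired. The next lemma is a quantitative form of the expansion at the identity used by Améndola et al. (2020). Let $\Pi$ be the linear map that zeros the entries outside $S$ and halves the diagonal.

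**Lemma 1.** *Let $A,\Gamma$ be complex matrices of norm at most $1/100$. There is a unique $Y$ supported on $S$, with $\|Y\|\le1/20$, such that $\varphi(I+A+\Gamma+Y)$ and $\varphi(I+A)$ agree at all slack pairs. It is holomorphic in $(A,\Gamma)$, real when they are real, and satisfies*
$$\|Y+\Pi(\Gamma+\Gamma^\top)\|\le8\|\Gamma\|\,(\|A\|+2\|\Gamma\|).$$

*Proof.* Put $Z=\Gamma+Y$. Since $\Pi(Y+Y^\top)=Y$, the requirement is
$$Y=-\Pi(\Gamma+\Gamma^\top+AZ^\top+ZA^\top+ZZ^\top).$$
On the ball $\|Y\|\le1/20$, the right side has norm below $0.03$ and Lipschitz constant at most $0.14$. So there is a unique fixed point, and it is a uniform limit of real polynomials in $(A,\Gamma)$. It satisfies $\|Y\|\le2\|\Gamma\|+0.08\|Z\|$, which gives $\|Z\|\le4\|\Gamma\|$. The last three terms have total norm at most $(2\|A\|+\|Z\|)\|Z\|$, and the estimate follows. ∎

We now list the remaining pairs. Every pair containing a hub is slack. If $j$ is $a$, $b$, $h$, some $z_s$ or a spare vertex, then any two non-hubs in $F_j$, equal or not, form a slack pair. Hence the entries of $\varphi(Q)$ at non-slack pairs depend only on core entries. Those that are not identically zero are:

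1. within each side, $\{x_1,b\}$, $\{x_1,h\}$, $\{b,h\}$, and $\{x_t,x_t\}$, $\{x_t,x_{t+1}\}$ for $1\le t\le\ell$, where $x_{\ell+1}=a$;
2. the pairs in $\{a^s,z_s\}\times\{b^{s+1},z_{s+1}\}$ for $s<k$;
3. $\{z_s,x_t^s\}$ for $1\le t\le\ell$;
4. $\{z_s,a^s\}$ for $s\le k$, and $\{z_{s+1},b^{s+1}\}$ for $s<k$.

Write $Q(u,j)$ for the entries of $Q$, and set
$$P_t^s=\prod_{i=1}^t\frac{-Q(x_i^s,x_{i-1}^s)}{Q(x_i^s,x_i^s)},\qquad P_0^s=1.$$
Given numbers $\alpha_1,\dots,\alpha_k$ and nonzero $\lambda_1,\dots,\lambda_{k-1}$, the *$(\alpha,\lambda)$-deformation* changes the core entries as follows.

- It adds $\alpha_sP_t^s$ to $Q(z_s,x_t^s)$ for $0\le t\le\ell$.
- It multiplies $Q(a^s,g_s)$ and $Q(z_s,g_s)$ by $\lambda_s$.
- It divides $Q(b^{s+1},g_s)$ and $Q(z_{s+1},g_s)$ by $\lambda_s$.

Every deformation preserves the entries of types 1–3. It preserves those of type 4 exactly when, for all $s<k$,
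$$Q(a^s,x_\ell^s)P_\ell^s\,\alpha_s+(\lambda_s^2-1)\,Q(a^s,g_s)Q(z_s,g_s)=0,\tag{1}$$
$$Q(b^{s+1},x_0^{s+1})\,\alpha_{s+1}+(\lambda_s^{-2}-1)\,Q(b^{s+1},g_s)Q(z_{s+1},g_s)=0,\tag{2}$$
and, for the pair $\{z_k,a^k\}$,
$$Q(a^k,x_\ell^k)P_\ell^k\,\alpha_k=0.\tag{3}$$

**Lemma 2.** *Let $Q,\tilde Q$ be complex matrices supported on the allowed positions of $G_0$, with $\varphi(Q)=\varphi(\tilde Q)$. Suppose that all core entries of $Q$, except possibly $Q(z_1,c)$, are nonzero. Then the core entries of $Q$ and $\tilde Q$ agree up to the signs of columns.*

*Proof.* Fix a side. The first three pairs of type 1 give the pairwise products of $Q(x_1,x_0)$, $Q(b,x_0)$ and $Q(h,x_0)$. These products determine the three entries up to a common sign. For $t=1,\dots,\ell$ in turn, the pair $\{x_t,x_t\}$ determines $Q(x_t,x_t)$ up to sign, and $\{x_t,x_{t+1}\}$ then determines $Q(x_{t+1},x_t)$. After changing signs of columns of $\tilde Q$, all these entries agree.

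Each of the pairs $\{a^s,z_{s+1}\}$, $\{z_s,z_{s+1}\}$ and $\{z_s,b^{s+1}\}$ shares only the column $g_s$. They determine the four core entries of that column up to the rescaling by some $\lambda_s$. The pairs of type 3 then show that the core of $\tilde Q$ is an $(\alpha,\lambda)$-deformation of that of $Q$, with $\alpha_s=\tilde Q(z_s,x_0^s)-Q(z_s,x_0^s)$.

Equation (3) gives $\alpha_k=0$. If $\alpha_{s+1}=0$, then (2) gives $\lambda_s=\pm1$, and (1) gives $\alpha_s=0$. Downward induction finishes the proof. ∎

*Proof of Proposition 1.* Let $Q,\tilde Q$ be regular for $G_i$, with the same signs and the same image under $\varphi$. Their core entries agree by Lemma 2. Their other entries agree by the uniqueness in Lemma 1 with $\Gamma=0$. So $\varphi$ is injective on an open subset of $\mathcal Q(G_i)$, and $G_i$ is full. In particular, $\dim G_0=\dim G_1+1=\dim G_2+1$.

Now take a complex matrix with the support of $G_2$ and no zero core entry. By Lemma 2, it has the same image as no complex matrix with the support of $G_1$. The two complex images therefore meet in dimension below $\dim G_2$. Each contains a dense Zariski open subset of its irreducible closure, so their closures differ. The three models thus have distinct Zariski closures, which proves the claim. ∎

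## B. Proof of Theorem 1

For use in Section D, we work on a larger, complex domain. Let $Q=I+A$, where $A$ is supported on the allowed positions of $G_0$ and its entries have modulus at most $5\beta$. Assume that all allowed off-diagonal entries, except possibly those at $(z_1,c)$ and $(c,z_1)$, have modulus at least $\beta/2$. Note that $p\ge19$, $\beta<10^{-4}$ and $\|A\|\le5p\beta\le1/200$.

Put $w=Q(z_1,c)$ and $\alpha_1=-w$. Define $\lambda_1,\alpha_2,\lambda_2,\dots,\alpha_k$ successively by (1) and (2), taking principal square roots. We have $|P_t^s|\le(6\beta)^t$. If $|\alpha_s|\le5\beta$, then (1) gives
$$|\lambda_s^2-1|\le20(6\beta)^\ell|\alpha_s|/\beta\le100(6\beta)^4<1/2.$$
Equation (2) then gives
$$|\alpha_{s+1}|\le100\beta\,|\lambda_s^2-1|\le2000(6\beta)^\ell|\alpha_s|\le\beta^{\ell/2}|\alpha_s|,$$
where the last step uses $2000\cdot0.06^4<1$. By induction, these bounds hold for all $s$.

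The deformation adds to $Q$ a matrix $\Gamma=-w\,e_{z_1}e_c^\top+\Gamma_1$. In $\Gamma_1$, the entries $\alpha_1P_t^1$ with $t\ge1$ have moduli summing to at most $31\beta^2$. The entries $\alpha_sP_t^s$ with $s\ge2$ contribute at most $\beta^2$, and so do the columns $g_s$. Thus $\|\Gamma_1\|\le40\beta^2$ and $\|\Gamma\|\le6\beta$.

Take $Y$ from Lemma 1 and set $Q'=Q+\Gamma+Y$. Then $Q'(z_1,c)=0$, so $Q'$ is supported on the allowed positions of $G_1$. The matrices $\varphi(Q')$ and $\varphi(Q)$ agree except at the pair $\{z_k,a^k\}$, where they differ by the left side of (3). Therefore
$$\|\varphi(Q')-\varphi(Q)\|\le\sqrt2\cdot5\beta\cdot(6\beta)^\ell\cdot5\beta\cdot\beta^{(k-1)\ell/2}\le\beta^{k\ell/2}.$$
Since $(c,z_1)\in S$, Lemma 1 also gives
$$Q'=Q-w\,e_{z_1}e_c^\top+w\,e_ce_{z_1}^\top+R(Q),\tag{4}$$
where $R$ is holomorphic and
$$\|R(Q)\|\le3\|\Gamma_1\|+48\beta(5p\beta+12\beta)\le300p\beta^2.$$
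If $Q$ is real, then so is $Q'$. Finally, $\|Q'-I\|<0.01$, so $Q'$ is invertible with positive diagonal. ∎

## C. Proof of Theorem 2

Put $K=(p/\beta)^{dp}$ and $m=\dim G$. All implied constants are absolute. There are at most $K$ graphs in $\mathcal G_{p,d}$, and each has at most $2dp$ allowed positions.

We begin with an elementary estimate in the spirit of Carbery and Wright (2001).

**Lemma 3.** *Let $f\ne0$ be an integer polynomial of total degree at most $\Delta$ and degree at most $e\ge1$ in each variable. If the variables are independent with densities at most $1/\beta$, then*
$$\Pr\big(|f|\le\delta^{2e}(\beta/8)^\Delta\big)\le\delta.$$

*Proof.* Let $\theta=1/(2e)$. Each variable $y$ satisfies $\mathbb E|y-\zeta|^{-1/2}\le(8/\beta)^{1/2}$ for all $\zeta\in\mathbb C$. By the Hölder and Jensen inequalities, a monic polynomial $g$ of degree $j\le e$ therefore satisfies $\mathbb E|g(y)|^{-\theta}\le(8/\beta)^{\theta j}$.

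If $f$ has degree $j$ in its last variable, its leading coefficient in that variable has total degree at most $\Delta-j$. Induction on the number of variables, ending at a nonzero integer, gives $\mathbb E|f|^{-\theta}\le(8/\beta)^{\theta\Delta}$. Now apply Markov's inequality. ∎

Use the entries $\Theta_{uv}$, $u\le v$, as coordinates. Fix an $m\times m$ minor $J(Q)$ of the Jacobian of $\varphi$ on $\mathcal Q(G)$ that is not identically zero. Every such minor has total degree $m$. It has degree at most $d+1$ in each variable, because $Q(u,j)$ occurs only in derivatives with respect to column $j$.

By Lemma 3, an event $\mathcal E=\{|J|\ge K^{-O(1)}\}$ has probability at least $0.999$. On $\mathcal E$, the space $T=\operatorname{im}D\varphi(Q)$ has dimension $m$. Since $\|D\varphi(Q)\|\le p^{O(1)}$, the least nonzero singular value $\sigma$ of $D\varphi(Q)$ is then at least $K^{-O(1)}$.

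**Lemma 4.** *Let $Y$ be $M(G')$ or $M(G)\cap M(G')$, and suppose that $\dim Y<m$. For $0<\eta\le1$,*
$$\Pr\big(\mathcal E,\ \operatorname{dist}(\Theta,Y)\le\eta\big)\le K^{O(1)}\eta.$$

*Proof.* Let $\psi$ be the projection onto the $m$ coordinates that index the rows of $J$. Condition on the variables that do not index its columns. By Bézout's theorem, a point has at most $2^m$ preimages under $\psi\circ\varphi$ at which $J\neq0$. Changing variables gives
$$\Pr(\mathcal E,\ \psi(\Theta)\in U)\le K^{O(1)}\operatorname{vol}(U)$$
for every measurable $U$. Also, $\psi(\Theta)\in[-4p,4p]^m$.

We bound the volume near $\psi(Y)$ by a standard grid argument (Yomdin and Comte, 2004). The real solution set of quadratic equations in $N$ variables has at most $2\cdot3^{N-1}$ connected components (Milnor, 1964). The intersection of $\psi(Y)$ with an affine flat is a continuous image of such a set, with $N\le4dp$. So it has $K^{O(1)}$ components.

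Since $\psi(Y)$ is a null set, some grid of mesh $\eta$ has no vertex in it. For a closed grid cube meeting $\psi(Y)$, choose a minimal face that meets it. This face has positive dimension, and its relative boundary misses $\psi(Y)$. Its relative interior therefore contains a whole component of the intersection of $\psi(Y)$ with the flat that the face spans. Each such component accounts for at most $2^m$ cubes.

At most $K^{O(1)}\eta^{1-m}$ grid flats of positive dimension meet $[-6p,6p]^m$. Hence at most $K^{O(1)}\eta^{1-m}$ cubes meet $\psi(Y)\cap[-5p,5p]^m$. Their $\eta$-neighborhoods have total volume at most $K^{O(1)}\eta$. ∎

Part (a) follows from Lemma 4, with $Y=M(G')$ and $\eta=K^{-C}$, and a union bound over $G'$. For part (b), we first show that nearby models typically have nearby tangent spaces.

**Lemma 5.** *Let $\dim G'=m$ and $\eta\le K^{-C_0}$, for a sufficiently large absolute constant $C_0$. Outside an event of probability $10^{-3}/K$, the following holds. If $\mathcal E$ occurs and $\operatorname{dist}(\Theta,M(G'))\le\eta$, then some $Q'\in\mathcal Q(G')$ satisfies $\|\varphi(Q')-\Theta\|\le2\eta$, and every unit vector of $T'=D\varphi(Q')(\mathcal Q(G'))$ is within $K^{O(1)}\eta$ of $T$.*

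*Proof.* Let $N,N'$ be the dimensions of $\mathcal Q(G),\mathcal Q(G')$. For $\xi\in\mathcal Q(G')$, let $s(Q)$ be the lexicographically first minimizer over $Q'\in\mathcal Q(G')$ of
$$\|\varphi(Q)-\varphi(Q')\|^2+\langle\xi,Q'\rangle.$$
Since $\|\varphi(Q')\|\ge\|Q'\|^2/\sqrt p$, minimizers exist and are uniformly bounded for bounded $Q$ and $\xi$. The map $s$ is semialgebraic. Put $f(Q)=\varphi(Q)-\varphi(s(Q))$. For all sufficiently small $\xi$, we have $\|f(Q)\|\le2\eta$ whenever $Q$ has entries in $[-2,2]$ and $\operatorname{dist}(\varphi(Q),M(G'))\le\eta$.

The pairs $(Q,s(Q))$ lie in the fiber over $-\xi$ of the cubic polynomial map $\nabla_{Q'}\|\varphi(Q)-\varphi(Q')\|^2$, extended to $\mathbb C^{N+N'}\to\mathbb C^{N'}$. Fix a small generic $\xi$, so that this fiber has dimension at most $N$.

By the Bézout inequality, the degrees of the components of an algebraic set sum to at most the product of the degrees of its equations. Linear projection does not increase this sum, and a proper algebraic subset lies in a hypersurface of degree at most this sum (Heintz, 1983). For an entry $f_i$ of $f$, adjoin the equation $y=(\varphi(Q)-\varphi(Q'))_i$ and project to $(Q,y)$. We obtain a nonzero polynomial of degree at most $\Delta=2\cdot3^{N'}$ that vanishes on the graph of $f_i$.

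Consequently, on almost every line parallel to the $j$th axis, $f_i$ takes almost every value at most $\Delta$ times. On such a line,
$$\int_{|f_i|\le2\eta}|\partial_jf_i|\le4\eta\Delta.$$
Summing over $i,j$ and using the density bound gives
$$\mathbb E\big[\|Df\|\,\mathbf 1\{\|f\|\le2\eta\}\big]\le K^{O(1)}\eta.$$
By Markov's inequality, outside an event of probability $10^{-3}/K$, the bound $\|f\|\le2\eta$ implies $\|Df\|\le K^{O(1)}\eta$.

Take $Q'=s(Q)$. The linear map $H=D\varphi(Q')Ds(Q)$ equals $D\varphi(Q)-Df$, so its $m$th singular value is at least $\sigma/2$ when $C_0$ is large. Its image lies in $T'$, and $\dim T'\le m$, so its image equals $T'$. A unit vector of $T'$ is thus $Hv$ with $\|v\|\le2/\sigma$. It is within $2\|Df\|/\sigma$ of $D\varphi(Q)v\in T$. ∎

We now choose a random normal to $T$. For each coordinate $i$ outside the rows of $J$, border $J$ by row $i$ and an arbitrary column, and expand along that column. This defines a linear functional whose coefficients are $m\times m$ minors, up to sign. It vanishes on $\operatorname{im}D\varphi(Q)$ for every $Q$, because all minors of order $m+1$ vanish. Write twice this functional as $\langle W_i(Q),\cdot\rangle$, with $W_i$ symmetric. When $J\neq0$, the $W_i$ form a basis of $T^\perp$. Set
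$$W=W(Q,r)=\sum_ir_iW_i(Q),$$
where the $r_i$ are independent and uniform on $[-1,1]$. An empty sum is zero. The entries of $W$ are integer polynomials of total degree at most $m+1$ and degree at most $d+1$ in each variable. Also, $\|W\|\le K^{O(1)}$.

For each nonempty set $F$ of at most $d+1$ vertices, consider the principal submatrix $W[F]$. Unless it vanishes identically, choose a largest minor of it that does not. Apply Lemma 3 with
$$e=(d+1)^2,\qquad\Delta=(d+1)(m+1),\qquad\delta=10^{-3}p^{-d-1}.$$
On an event $\mathcal F$ of probability at least $0.999$, all these minors have modulus at least $K^{-O(d)}$. On $\mathcal F$, each $W[F]$ has locally constant rank as a function of $(Q,r)$, and its nonzero singular values are at least $K^{-O(d)}$.

Call $v\in\mathbb R^p$ a *kernel vector* if it is supported on some such set $F$ and $W[F]v=0$.

**Lemma 6.** *On $\mathcal E\cap\mathcal F$, let $\Theta''$ be a sum of matrices $vv^\top$ over kernel vectors $v$. If $\|\Theta''-\Theta\|\le\sigma^2/8$, then $\Theta''\in M(G)$.*

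*Proof.* Let $L$ be the space of symmetric matrices orthogonal to every directional derivative $\dot W$ of $W$ at $(Q,r)$. The derivatives in $r$ span $T^\perp$, so $L\subseteq T$.

First, $vv^\top\in L$ for every kernel vector $v$. Indeed, since the rank is locally constant, $v$ extends smoothly to a vector in the kernel of $W[F]$ at nearby $(Q,r)$. Differentiating gives $\dot W[F]v+W[F]\dot v=0$, and multiplying by $v^\top$ gives $v^\top\dot Wv=0$.

Let $\mathcal K$ be the space of $H\in\mathcal Q(G)$ whose columns satisfy $W[F_j]h_j=0$. Then $\varphi(\mathcal K)\subseteq L$. The condition $W\perp T$ says that $Q\in\mathcal K$. Hence $\Theta$ and $\Theta''$ both lie in $L$.

Second, if $H\in\mathcal Q(G)$ and $D\varphi(Q)H\in L$, then $H\in\mathcal K$. To see this, differentiate the identity $\langle W(Q,r),QH^\top+HQ^\top\rangle=0$ with respect to $Q$ in a direction $Z\in\mathcal Q(G)$. The term containing $\dot W$ vanishes by assumption. What remains is $\langle WH,Z\rangle=0$ for all $Z\in\mathcal Q(G)$, which says that $H\in\mathcal K$.

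The pseudoinverse $D\varphi(Q)^+$ has operator norm $1/\sigma$, and by the second step it maps $L$ into $\mathcal K$. The map
$$H\mapsto D\varphi(Q)^+\big(\Theta''-\Theta-\varphi(H)\big)$$
therefore preserves the ball $\|H\|\le\sigma/4$ in $\mathcal K$, and has Lipschitz constant at most $1/2$ there. Since $L\subseteq T$, its fixed point satisfies $D\varphi(Q)H+\varphi(H)=\Theta''-\Theta$. That is, $\varphi(Q+H)=\Theta''$. ∎

*Proof of part (b).* Put $\eta=K^{-Cd}$, and fix $G'\not\cong G$ of dimension $m$. Suppose that $\mathcal E\cap\mathcal F$ holds, that $\operatorname{dist}(\Theta,M(G'))\le\eta$, and that the exceptional event of Lemma 5 does not occur. Let $Q'$ be given by that lemma, with columns $q'_j$ supported on the sets $F'_j$ of $G'$. Then $\|Q'\|\le p^{O(1)}$.

For $u\in F'_j$, the matrix $e_uq_j'^\top+q'_je_u^\top$ lies in $T'$. Since $W\perp T$, Lemma 5 gives
$$\|W[F'_j]q'_j\|\le K^{O(1)}\eta.$$
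Projecting $q'_j$ onto $\ker W[F'_j]$ therefore moves it by at most $K^{O(d)}\eta$. The projected columns define $\Theta''\in M(G')$ with $\|\Theta''-\Theta\|\le K^{O(d)}\eta$. For large $C$, Lemma 6 shows that also $\Theta''\in M(G)$.

Thus $\Theta$ is within $K^{O(d)}\eta$ of $M(G)\cap M(G')$, which has dimension below $m$. By Lemma 4, this occurs together with $\mathcal E$ with probability at most $K^{O(d)}\eta$, which is below $10^{-3}/K$ for large $C$.

Sum over $G'$, and add the exceptional events of Lemma 5, the failure of part (a) on $\mathcal E$, and the complements of $\mathcal E$ and $\mathcal F$. The total probability is below $0.01$. ∎

## D. Proof of Theorem 3

*Upper bounds.* Let $\hat\Sigma$ be the sample covariance. Under $\nu_G$, we have $\mathbb E\|\hat\Sigma-\Theta^{-1}\|^2=O(p^2/n)$. Hence, for $0<\eta<1$, some $n=O(p^2/\eta^2)$ gives $\|\hat\Sigma^{-1}-\Theta\|\le\eta/3$ with probability $0.99$.

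Return a graph of least dimension in $\mathcal G_{p,d}$ whose model is within $\eta/3$ of $\hat\Sigma^{-1}$. The true graph is a candidate, and every candidate has its model within $2\eta/3$ of $\Theta$. Taking $\eta$ from Theorem 2(a) gives the correct dimension with probability at least $0.98$. Taking it from Theorem 2(b) gives a quasi equivalent graph.

*Lower bounds.* Choose
$$\ell=\lfloor p/5\rfloor,\qquad k=\min\{\ell,\lfloor(d-3)/2\rfloor\}.$$
The cascade graphs then belong to $\mathcal G_{p,d}$, and $k\ell=\Omega(dp)$. Let $n\le\beta^{-k\ell/2}=p^{2k\ell}$.

The matrices $\varphi(Q)$ and $\varphi(Q')$ in Section B have eigenvalues in $[1/2,2]$. The KL divergence between the two Gaussians is therefore $O(\beta^{k\ell})$. By Pinsker's inequality, the laws of $n$ samples are within total variation distance $O(\beta^{k\ell/4})$. It remains to compare the law of $Q'$ with $\nu_{G_1}$.

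Draw $Q$ from $\nu_{G_0}$ or $\nu_{G_2}$. Condition on $w'=Q(c,z_1)$, which is zero in the second case. The other $N\le p^2$ allowed entries of $Q-I$ form a vector $y$, uniform on a union $\mathcal C$ of cubes of side $3\beta$. Relabel the coordinate $(z_1,c)$ as $(c,z_1)$. Then (4) reads
$$Q'-I=\Psi(y)+w'e_ce_{z_1}^\top,\qquad\Psi(y)=y+R(y).$$

Put $\rho=300p\beta$. The map $R$ is holomorphic and has norm at most $\rho\beta$ within complex distance $\beta/2$ of $\mathcal C$. By Cauchy's estimate, $DR$ has operator norm at most $2\rho<1$ on $\mathcal C$. So $\Psi$ is injective on each cube, with Jacobian determinant at least $(1-2\rho)^N$. Distinct cubes are at least $2\beta$ apart, so $\Psi$ is injective on $\mathcal C$.

Let $\mathcal C_0$ be the set of points of $\mathcal C$ at distance at least $\rho\beta$ from its boundary. It has probability at least $1-N\rho$, and $\Psi(\mathcal C_0)\subseteq\mathcal C$. For every measurable $U$, changing variables gives
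$$\Pr(y\in U)\ge(1-2\rho)^N\Pr(\Psi(y)\in U,\ y\in\mathcal C_0)\ge\Pr(\Psi(y)\in U)-3N\rho.$$
Thus the laws of $y$ and $\Psi(y)$ are within total variation distance $3N\rho=O(1/p)$.

Under $\nu_{G_2}$, the law of $Q'$ is therefore within $O(1/p)$ of $\nu_{G_1}$. So the data laws under $G_1$ and $G_2$ are within $O(1/p)$. With Proposition 1, this proves the last claim of the theorem.

Under $\nu_{G_0}$, the law of $Q'$ is within $O(1/p)$ of the law obtained from $\nu_{G_1}$ by replacing the entry $(c,z_1)$ by $w+w'$. Here $w,w'$ are independent and uniform on $\pm[\beta,4\beta]$. The density of $w+w'$ never exceeds $1/(6\beta)$, the density of $w$ on its support. Separating equal and opposite signs, the overlap of these two densities is
$$\Pr\big(\beta\le|w+w'|\le4\beta\big)=\tfrac12\cdot\tfrac29+\tfrac12\cdot\tfrac49=\tfrac13.$$
The data laws under $G_0$ and $G_1$ are thus within total variation distance $2/3+O(1/p)$. These graphs have different dimensions, so every estimator of the dimension errs with probability at least $1/6-O(1/p)>0.1$ on one of them. Hence $n_{\rm class}\ge n_{\dim}>p^{2k\ell}$. ∎

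## E. Proof of Remark 1

Each Gaussian CI relation between two variables is the vanishing of a minor of $\Theta$, and these relations determine all the others. There are at most $4^p$ minors. By the Cauchy–Binet formula, each has total degree at most $2p$ in $Q$ and degree at most $2$ in each entry.

Apply Lemma 3 with $\delta=0.01\cdot4^{-p}$. With probability $0.99$, every minor either vanishes identically on $\mathcal Q(G)$ or has modulus at least $\beta^{O(p)}$. Minors are $2^{O(p)}$-Lipschitz on matrices of operator norm at most $2$. So thresholding the minors of $\hat\Sigma^{-1}$ decides all the relations from $\beta^{-O(p)}$ samples. ∎

## F. Proof of Corollary 1

Up to a constant, the negative log-likelihood of a precision matrix $\tilde\Theta$ is
$$\Lambda(\tilde\Theta)=\frac n2\sum_i(\mu_i-1-\log\mu_i)\ge0,$$
where the $\mu_i$ are the eigenvalues of $\hat\Sigma\tilde\Theta$. Assume that $\log n>200p^2$.

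At the true matrix $\Theta$, we have $\mathbb E\sum_i(\mu_i-1)^2=p(p+1)/n$. With probability $0.99$, this sum is at most $200p^2/n$, and then $\Lambda(\Theta)\le100p^2$. This is less than the penalty for one edge. So a global minimizer $\tilde\Theta$ uses no more edges than the true graph, and it satisfies $\Lambda(\tilde\Theta)\le p^2\log n$. The eigenvalues of both $\hat\Sigma\Theta$ and $\hat\Sigma\tilde\Theta$ are then close to $1$, and
$$\|\tilde\Theta-\Theta\|=O\big(p\sqrt{(\log n)/n}\big).\tag{5}$$

For (a), apply this to data generated by the matrix $Q'$ of Theorem 1. With probability $0.99$, $\hat G$ has at most $|E(G_1)|$ edges. If $\kappa$ is small, then $n\le\beta^{-k\ell/2}$. As in Section D, replacing $Q'$ by $Q$ changes this probability by $o(1)$. Since $G_0$ is full, a graph with fewer edges has smaller dimension.

For (b), fullness gives
$$\dim\hat G\le p+|E(\hat G)|\le p+|E(G)|=\dim G.$$
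Apply Theorem 2 with $d=p-1$. If $n\ge p^{Cp^2}$, then (5) and part (a) of that theorem force equality throughout. If $n\ge p^{Cp^3}$, then (5) and part (b) force $\hat G\cong G$. ∎
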